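# A characterization of bivariate phase-type distributions for two-scale failure modelling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov models for failures recorded on two scales, such as time and distance, are built from Kulkarni's multivariate phase-type distributions ($MPH^*$). In one dimension, O'Cinneide's theorem determines which laws with a rational Laplace transform are phase-type. This paper proves a two-dimensional counterpart. We give conditions on the poles of the transform and on the sign of the density under which a bivariate law is exactly the reward accumulated by a finite Markov chain. The conditions are also necessary, for every numerator, when the denominator is irreducible and has no repeated extreme asymptote. These two properties hold for almost every $MPH^*$ model with at least two reward directions. We also exhibit a bivariate exponential law that is not $MPH^*$ although all its nonnegative projections are phase-type. The published separation of these two classes requires at least three dimensions.

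## List of acronyms

- **MMPP**: Markov modulated Poisson process
- **$MMPP_2$**: two-state MMPP
- **$MPH^*$**: multivariate phase-type distribution in the sense of Kulkarni
- **MVPH**: distribution whose nonnegative projections are all phase-type
- **PH**: univariate phase-type distribution

## 1. Introduction

The wear of a repairable item is often measured with two clocks. Train doors, tyres and generators age with calendar time and with use, and their warranties refer to both; see for example Hunter (1974) or Singpurwalla and Wilson (1998). For records of this kind, Yera et al. (2024) proposed a bivariate $MMPP_2$, in which a hidden finite Markov chain accumulates time and distance at phase-dependent rates. Each inter-failure pair then belongs to the class $MPH^*$ of Kulkarni (1989). Those authors stress that their formulas accept general $MPH^*$ components, and they leave the study of the possible matrix representations open. Both points lead to a basic question: which joint laws of time and distance can such a chain produce at all?

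For a single scale the answer is due to O'Cinneide (1990). A density with a rational Laplace transform is PH exactly when it is positive and the transform has a single rightmost pole. Other proofs can be found in Maier (1991), Horváth and Telek (2015) and, more recently, Peralta (2026b).

Much less is known for several scales. Bladt and Nielsen (2010) introduced the laws with a rational multivariate transform and asked whether $MPH^*$ coincides with MVPH; see also Chapter 8 of Bladt and Nielsen (2017). Breuer (2014) obtained a semi-explicit bivariate density from a given representation. Peralta (2026a) proved that every proper rational transform has a representation of Kulkarni's form if the sign constraints are dropped. He also showed that the leading form of an $MPH^*$ denominator splits into linear factors, and used this to separate $MPH^*$ from MVPH in dimension three and higher. In dimension two, every law with a rational transform passes that test (Proposition 1 below). We know of no earlier general criterion that deduces a bivariate Markov representation from the density and the poles.

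This paper makes two contributions. The first is such a criterion. The second is a proof that the criterion is necessary under a generic assumption on the denominator alone. The main difficulty is that the rightmost pole is now an algebraic curve, which a chain with nonnegative rates has to reproduce exactly.

Several tools come from elsewhere. The passage through uniformization follows Maier (1991). Raising the characteristic roots to a high power and splitting off a geometric factor is the univariate method of Soittola (1976). Prescribing a Perron root as a function of parameters was studied in discrete time by De Angelis (1994). Our coefficient estimates are related to those for high powers of analytic functions in De Angelis (2003), Bergweiler and Eremenko (2015) and Michelen and Sahasrabudhe (2020). The final positivity argument is in the tradition of Pólya (1928), Karhumäki (1977) and Handelman (1986).

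Section 2 presents a motivating example. Section 3 states the characterization and its consequences, and Section 4 lists what remains open. The longer proofs are in Appendices A to C.

## 2. Case study

In the bivariate $MMPP_2$, each sojourn contributes a pair with a Marshall–Olkin law. Suppose that a different bivariate exponential law is wanted, say the one with density
$$
f(x_1,x_2)=e^{-x_1-x_2}\{1+2g(x_1)g(x_2)\},\qquad g(x)=6e^{-2x}-6e^{-x}+1. \tag{1}
$$
Since $\int_0^\infty g(x)e^{-x}dx=0$, both marginals are standard exponential. Since $-1/2\le g<1$ on $(0,\infty)$, the density is positive in the open quadrant. Every nonzero nonnegative linear combination of the coordinates therefore has a positive density and a rational transform with real poles. By O'Cinneide's theorem it is PH, so (1) belongs to MVPH.

Nevertheless, no finite Markov chain produces (1). The function $f(\cdot,0)$ vanishes at $\log 2$ without vanishing identically, and Corollary 3 shows that this excludes a representation. A characterization must therefore use information that the univariate tests do not check.

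## 3. A characterization of bivariate phase-type distributions

After fixing notation in Section 3.1, we describe the poles and the density of a law with a rational transform in Section 3.2. Section 3.3 contains the main theorem, and Section 3.4 returns to two-scale failure processes.

### 3.1. Preliminaries

Throughout, $\mu$ is a probability law on $\mathbb R_+^2\setminus\{0\}$. An atom at the origin can always be split off and put back. The Laplace transform
$$
F(s)=\int e^{-s_1x_1-s_2x_2}\mu(dx)=\frac{P(s)}{Q(s)}
$$
is assumed rational and in lowest terms, and $n=\deg Q$. For $r\in[0,1]$ put
$$
\mathbf x_r=(1-r,r),\qquad \ell_r(s)=(1-r)s_1+rs_2 .
$$
We write $t=x_1+x_2$ and $s=(z,z+\theta)$, so that $\ell_r=z+r\theta$. A vector of ones is denoted by $\mathbf 1$, and $\Delta(\cdot)$ is a diagonal matrix.

**Definition 1.** The law $\mu$ is $MPH^*$ if
$$
F(s)=\alpha\,(\Delta(Rs)-S)^{-1}y,\qquad y=-S\mathbf 1,
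$$
where $\alpha$ is a probability vector, $S$ is the subgenerator of a finite transient Markov chain, and $R$ is a nonnegative matrix with two columns.

Phases without reward can be censored, unreachable phases removed, and time rescaled in each phase. We may thus assume that every phase is reachable and that row $i$ of $R$ is $\mathbf x_{\rho_i}$ for some $\rho_i\in[0,1]$.

An *exponential polynomial* is a finite sum $\sum_c\pi_c(v)e^{cv}$ with polynomials $\pi_c\ne0$. It has a *positive dominant term* if one real exponent exceeds the real parts of all the others and its polynomial has a positive leading coefficient. O'Cinneide's theorem says that a probability density is PH if and only if it is an exponential polynomial that is positive on $(0,\infty)$ and has a positive dominant term.

### 3.2. Poles and density of a bivariate law

**Proposition 1.** *Up to a constant factor, $Q(z,z+\theta)$ is monic of degree $n$ in $z$. As $\theta\to\infty$ in $\mathbb C$, its roots have the form*
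$$
z=-r_j\theta+c_j+o(1),\qquad r_j\in[0,1],\quad c_j\in\mathbb C,\quad j=1,\dots,n .
$$

We call the pairs $(r_j,c_j)$, listed with multiplicity, the *asymptotes*, and the $r_j$ the *characteristic directions*. The rays through $\mathbf x_{r_-}$ and $\mathbf x_{r_+}$, where $r_-=\min r_j$ and $r_+=\max r_j$, are the *edges*. Both contain the origin.

Two consecutive distinct directions $r'<r''$ span a *sector*. In a sector we use the coordinates and dual variables
$$
x=v\,\mathbf x_{r'}+u\,\mathbf x_{r''}\quad(u,v\ge0),\qquad p=\ell_{r'},\quad q=\ell_{r''}.
$$
The *first sector* is the one with $r'=r_-$.

**Proposition 2.** *The law $\mu$ is the sum of measures on the characteristic rays and of an absolutely continuous part carried by the sectors. In each sector, the density $f$ with respect to $du\,dv$ is the restriction of an entire function. In the first sector,*
$$
f=\sum_{j\ge1}f_j(v)\frac{u^{j-1}}{(j-1)!}, \tag{2}
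$$
*where the $f_j$ are exponential polynomials whose exponents are among the $c_i$ with $r_i=r_-$.*

Both propositions are proved in Appendix A. Exchanging the coordinates gives the analogue of (2) along the other edge. Values of $f$ on the sides of a sector always mean limits from within that sector.

### 3.3. The characterization

Assume that $\mu$ is not carried by a single ray, so that $r_-<r_+$. The first two conditions concern the dominance of the real poles.

**(D1)** For every real $\theta$, the function $z\mapsto F(z,z+\theta)$ has a real pole $\lambda(\theta)$ that is a simple root of $Q(z,z+\theta)$. Moreover, $Q(z,z+\theta+\mathrm i\omega)\neq0$ whenever $\omega\in\mathbb R$, $\operatorname{Re}z\ge\lambda(\theta)$ and $(z,\omega)\ne(\lambda(\theta),0)$.

Under (D1), $\lambda$ is real analytic. It follows an asymptote $(r_-,c_-)$ as $\theta\to+\infty$ and an asymptote $(r_+,c_+)$ as $\theta\to-\infty$. These two entries of the list are called *principal*.

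**(D2)** Each of the other $n-2$ asymptotes satisfies $\operatorname{Re}c_j<\inf_{\theta\in\mathbb R}\{\lambda(\theta)+r_j\theta\}$.

The next two conditions concern positivity.

**(P1)** The restriction of $\mu$ to each characteristic ray is a nonnegative multiple of a PH law.

**(P2)** In each closed sector, $f>0$ off the edges. Along each edge, the first $f_j$ that is not identically zero is positive on $(0,\infty)$.

The last two conditions concern Taylor polynomials on the boundary.

**(T1)** In each sector, every Taylor polynomial of $f$ at the origin is nonnegative near the origin.

**(T2)** Along each edge, every partial sum of (2), as a function of $v$, is zero or has a positive dominant term for all sufficiently small $u>0$.

Letting $u\to0$ gives an explicit equivalent of (T2). For each $l$, consider the terms $v^he^{cv}$ that occur in $f_1,\dots,f_l$. Those with maximal $\operatorname{Re}c$ must share one real exponent $c$. Among them, the term with the largest $h$ must have a positive coefficient in the first $f_j$ in which it occurs.

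**Definition 2.** A law that is not carried by a single ray is *nondegenerate* if $Q$ is irreducible over $\mathbb R$ and no asymptote with $r_j\in\{r_-,r_+\}$ is repeated.

**Theorem 1.** *Let $\mu$ have a rational Laplace transform and not be carried by a single ray.*

*(a) If (D1), (D2), (P1), (P2), (T1) and (T2) hold, then $\mu$ is $MPH^*$.*

*(b) If $\mu$ is nondegenerate and $MPH^*$, then these six conditions hold.*

Part (b) is proved in Appendix B and part (a) in Appendix C.

**Remark 1.** For a fixed reward matrix with at least two directions, almost every $(\alpha,S)$ gives a nondegenerate law. Indeed, irreducibility of $\det(\Delta(Rs)-S)$ over $\mathbb C$ and distinctness of its asymptotes are Zariski open properties of $S$, so one example suffices. A cyclic $S$ with distinct diagonal entries gives the determinant $\Psi-\varrho$, where $\Psi=\prod_i(\ell_{\rho_i}-S_{ii})$ and $\varrho$ is the product of the rates around the cycle.

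By the Bertini–Krull theorem (see Schinzel, 2000), $\Psi-\varrho$ is irreducible for all but finitely many $\varrho$, unless $\Psi$ is a univariate polynomial of degree at least two in another polynomial. In that case the zero set of the squarefree polynomial $\Psi$ would be disconnected. But it is a union of lines that are not all parallel.

**Remark 2.** Some hypothesis is needed in (b). Two independent exponential variables form an $MPH^*$ pair with a reducible denominator, and (D1) fails where the two poles cross.

**Remark 3.** The proof of (a) uses (T2) only up to the first $f_j$ that contains the principal exponent of its edge.

In the generic case the theorem has the same form as O'Cinneide's.

**Corollary 1.** *Suppose that $Q$ is irreducible, that its $n\ge2$ characteristic directions are distinct, and that $f(0)\ne0$ in every sector. Then $\mu$ is $MPH^*$ if and only if (D1) and (D2) hold and $f$ is positive on every closed sector.*

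*Proof.* Necessity is Theorem 1(b). Conversely, (P2) and (T1) are clear. Each ray has a single exponent $c_j$, which is real, and carries a multiple of an exponential law (see Appendix A). This gives (P1). On each edge, $f_1$ is a positive polynomial times the principal exponential, so Remark 3 applies. ∎

**Corollary 2.** *Let $\mu$ be an $MPH^*$ law as in Corollary 1, and let $\mu'$ be any law on $\mathbb R_+^2\setminus\{0\}$ whose transform has the same denominator. Then $(1-\varepsilon)\mu'+\varepsilon\mu$ is $MPH^*$ for every $\varepsilon\in(0,1]$.*

*Proof.* The density of the mixture is at least $\varepsilon f$. For real $\theta$, its Laplace integral is at least $\varepsilon$ times that of $\mu$, so $\lambda(\theta)$ remains a pole. The rest of (D1) and (D2) depends only on $Q$. ∎

**Corollary 3.** *The bivariate exponential law (1) belongs to MVPH but not to $MPH^*$.*

*Proof.* Its edges are the coordinate axes. In that case, Step 4 of Appendix B proves the second half of (P2) for every $MPH^*$ law, degenerate or not. The density (1) violates it. ∎

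### 3.4. Matrix representation of two-scale processes

Let two sojourn laws satisfy the six conditions. By Theorem 1(a) they have representations $(\alpha_i,S_i,R_i)$, with exit vectors $y_i$, $i=1,2$. The construction of Yera et al. (2024), with switching probabilities $a$ and $b$, then has the finite rate matrices
$$
D_0=\begin{pmatrix}S_1&a\,y_1\alpha_2\\ b\,y_2\alpha_1&S_2\end{pmatrix},\qquad
D_1=\begin{pmatrix}(1-a)y_1\alpha_1&0\\0&(1-b)y_2\alpha_2\end{pmatrix},\qquad
R=\begin{pmatrix}R_1\\R_2\end{pmatrix}.
$$
If the sojourn laws have exponential marginals, both marginal processes are still $MMPP_2$s.

**Remark 4.** In Theorem 1(b), irreducibility of $Q$ can be replaced by irreducibility of $S$. This covers the inter-failure pair of the original Marshall–Olkin model with $0<a,b<1$. In the notation of Yera et al. (2024), its edge exponents are among $-\gamma_{t1},-\gamma_{t2}$ and $-\gamma_{k1},-\gamma_{k2}$. It therefore satisfies the six conditions whenever $\gamma_{t1}\ne\gamma_{t2}$ and $\gamma_{k1}\ne\gamma_{k2}$.

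## 4. Conclusions

For a nondegenerate bivariate law, the existence of a finite Markov reward representation can be read from the poles and the density. As in one dimension, the requirements are dominance and positivity. In two dimensions they must also hold along the asymptotes of the polar curve and for the Taylor expansions on the boundary of the support.

Three problems remain open. The first is a characterization for reducible denominators or repeated edge asymptotes, where our conditions are only sufficient. The second is a bound on the number of phases, which our construction does not try to keep small. The third is the extension to three or more scales, where Peralta's factorization condition becomes a real restriction.

## Appendices

## Appendix A. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The argument is classical for hyperbolic polynomials; compare Lax (1956). In the tube $\operatorname{Re}s_1,\operatorname{Re}s_2>0$ we have $|F|\le1$. The polynomials $P$ and $Q$ have finitely many common zeros, and zeros of $Q$ are not isolated. Hence $Q$ has no zero in the tube. By Hurwitz's theorem, neither has its leading form $Q_n$. In the tube, $s_2/s_1$ takes every value outside $(-\infty,0]$. So, after normalization, $Q_n=\prod_j\ell_{r_j}$ with $r_j\in[0,1]$.

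The roots are therefore Puiseux series $-r_j\theta+o(\theta)$. Suppose that the next term of one of them is $d\theta^\gamma$ with $d\neq0$ and $0<\gamma<1$. As $\arg\theta$ runs through $\pi/2+\pi\mathbb Z$, the argument of this term advances in steps $\gamma\pi<\pi$. Some determination then has positive real part for large imaginary $\theta$. This gives a zero of $Q$ in the tube, a contradiction. ∎

**Monomials.** Fix a finite set of directions. Unless stated otherwise, it is the set of characteristic directions. Let $H_N$ be the real span of the products of $N$ factors $1/\ell_r$, with $H_0=\mathbb R$.

A *monomial* of degree $N$ is either a *ray monomial* $\ell_r^{-N}$ or a *sector monomial* $p^{-i}q^{-j}$ with $i,j\ge1$ and $i+j=N$. These are the Laplace transforms of
$$
\frac{t^{N-1}}{(N-1)!}\,dt\ \text{ on the ray},\qquad \frac{v^{i-1}u^{j-1}}{(i-1)!\,(j-1)!}\,dv\,du\ \text{ on the sector}, \tag{A.1}
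$$
so they are linearly independent.

If $\ell_{r'}=(1-\gamma)\ell_r+\gamma\ell_{r''}$ with $0<\gamma<1$, then
$$
\frac1{\ell_r\ell_{r''}}=\frac{1-\gamma}{\ell_{r'}\ell_{r''}}+\frac{\gamma}{\ell_r\ell_{r'}} . \tag{A.2}
$$
This is the knot insertion rule for B-splines. Applying it repeatedly to the two extreme directions in a product shows that every product is a convex combination of monomials. Thus the monomials form a basis of $H_N$, and products of monomials have nonnegative coefficients. We write $g[Y]$ for the coefficient of the monomial $Y$ in $g$.

The ray coefficient $g[\ell_r^{-N}]$ is the value of $\ell_r^Ng$ on the line $\ell_r=0$, so it is multiplicative. By partial fractions, $H_N$ contains every real homogeneous rational function of degree $-N$ whose poles lie on the lines $\ell_r=0$ and have order at most $N$.

*Proof of Proposition 2.* Let $r$ occur $\nu$ times among the $r_j$. By Proposition 1, in the variables $(\ell_r,\theta)$ the polynomial $Q$ has degree $n-\nu$ in $\theta$, with leading coefficient proportional to
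$$
\prod_{j:\,r_j=r}(\ell_r-c_j). \tag{A.3}
$$
Since $|P|\le|Q|$ for $\operatorname{Re}\ell_r>0$ and imaginary $\theta$, the degree of $P$ in $\theta$ is at most $n-\nu$. Hence the homogeneous parts $P_{n-i}$ and $Q_{n-i}$ are divisible by $\ell_r^{\nu-i}$ for $i\le\nu$. Their quotients by $Q_n$ therefore lie in $H_i$. Also $\deg P<n$, because $\mu$ has no atom at the origin.

These degree bounds are unchanged by a shift $s\mapsto s-\kappa\mathbf 1$ with real $\kappa$. Dividing numerator and denominator by $Q_n$ and expanding gives
$$
F(s-\kappa\mathbf 1)=\sum_{N\ge1}F_N(s),\qquad F_N\in H_N, \tag{A.4}
$$
with coefficients that grow at most exponentially in $N$. Termwise inversion by (A.1) recovers $e^{\kappa t}\mu$. This proves the first two assertions, and shows that
$$
F_{i+j}[p^{-i}q^{-j}]=(\kappa+\partial_v)^{i-1}(\kappa+\partial_u)^{j-1}f(0,0). \tag{A.5}
$$
By multiplicativity and (A.3), the ray coefficients $F_N[\ell_r^{-N}]$ eventually satisfy a linear recurrence with roots $\kappa+c_j$, $r_j=r$. Taking $\kappa=0$ and using integrability, the density on the ray is an exponential polynomial with exponents among these $c_j$, of at most the same multiplicities.

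Finally, take $\kappa=0$ and the variables $p,q$ of the first sector. The degree bounds give an expansion $F=\sum_{j\ge0}\phi_j(p)q^{-j}$, where $\phi_j$ is rational with poles among the $c_i$ with $r_i=r_-$. For $|p|<|q|$, a monomial without the factor $1/p$ expands in nonnegative powers of $p$. Comparison with (A.4) and (A.5) shows that, for $j\ge1$,
$$
\text{the strictly proper part of }\phi_j\text{ is the Laplace transform of }f_j. \tag{A.6}
$$
This proves the last assertion. ∎

## Appendix B. Proof of Theorem 1(b)

*Step 1: (D1).* For a communicating class $\mathcal C$ of phases, let $\lambda_{\mathcal C}(\theta)$ be the Perron root of the corresponding block of $S-\theta\Delta(\rho)$. It is real analytic in $\theta$. The nonnegative function $\alpha e^{t(S-\theta\Delta(\rho))}y$ has growth rate $\max_{\mathcal C}\lambda_{\mathcal C}(\theta)$. By the Pringsheim–Landau theorem, this rate is a pole of its transform $F(z,z+\theta)$.

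Thus some $\lambda_{\mathcal C}(\theta)$ is a root of $Q$ for uncountably many $\theta$, and hence for all $\theta$. Being irreducible, $Q$ divides the determinant of the $\mathcal C$ block of $\Delta(Rs)-S$. Every root of $Q$ is then an eigenvalue of that block. So $\lambda=\lambda_{\mathcal C}$ is always the maximum, is a pole, and is a simple root. If $S$ is irreducible, these conclusions are immediate.

The $r_j$ are among the $\rho_i$ with $i\in\mathcal C$, so these $\rho_i$ are not all equal. Conversely, $\lambda(\theta)\ge S_{ii}-\rho_i\theta$ for every phase, so $r_-\le\rho_i\le r_+$.

Let $z$, with $\operatorname{Re}z\ge\lambda(\theta)$, be an eigenvalue of the block at $\theta+\mathrm i\omega$, with eigenvector $x$. Then
$$
(\lambda(\theta)-S_{ii}+\theta\rho_i)|x_i|\le|z-S_{ii}+(\theta+\mathrm i\omega)\rho_i|\,|x_i|\le\sum_{l\ne i}S_{il}|x_l| .
$$
Summing against the positive left Perron vector forces equality throughout. Hence $|x|$ is a positive Perron vector and $z+\mathrm i\omega\rho_i=\lambda(\theta)$ for all $i\in\mathcal C$. So $\omega=0$ and $z=\lambda(\theta)$.

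*Step 2: (D2).* Let $S^{(r)}$ be the submatrix of $S$ on the phases of $\mathcal C$ with $\rho_i=r$, and let $\lambda^{(r)}$ be its spectral abscissa. Comparing leading coefficients in $\theta$, as in (A.3), shows that each $c_j$ with $r_j=r$ is an eigenvalue of $S^{(r)}$. This matrix is a proper principal submatrix of the irreducible block of $S-\theta\Delta(\rho-r\mathbf 1)$. Therefore
$$
\operatorname{Re}c_j\le\lambda^{(r)}<\lambda(\theta)+r\theta\qquad\text{for all real }\theta .
$$
For $r_-<r<r_+$ the infimum of the right side is attained, and (D2) follows.

For $r=r_\pm$, the infimum equals $\lambda^{(r)}=c_\pm$. A matrix with nonnegative off-diagonal entries has no other eigenvalue with the same real part as its spectral abscissa. Since $c_\pm$ is not repeated, (D2) follows again.

*Step 3: (P1), (T1) and the first half of (P2).* The mass on a ray comes from the paths that use only that direction, which gives (P1).

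Choose $\kappa>0$ with $S+\kappa I\ge0$. Then (A.4) is a sum over paths of nonnegative multiples of products of factors $1/\ell_{\rho_i}$. So the homogeneous Taylor components of $e^{\kappa t}f$ are nonnegative on each sector. All Taylor polynomials of $e^{-\kappa t}$ are positive for $0\le\kappa t<1$, and (T1) follows.

Some path of positive weight uses both $r_-$ and $r_+$. It contributes to $e^{\kappa t}\mu$ the convolution of Lebesgue measure on the cone between the edges with a positive measure that charges every neighbourhood of the origin. The density of this convolution is locally bounded away from zero in the open cone.

*Step 4: the edges.* This step uses only the fact that all $\rho_i\ge r_-$. Let $\tilde r$ be the smallest number above $r_-$ among the $\rho_i$ and the $r_j$. Use the variables $p,q,u,v$ of the thinner sector spanned by $r_-$ and $\tilde r$. For $\rho\ge\tilde r$ we have $\ell_\rho=\gamma q-(\gamma-1)p$ with $\gamma\ge1$, so
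$$
1/\ell_\rho=\sum_{l\ge0}(\gamma-1)^l\gamma^{-l-1}p^lq^{-l-1}.
$$
Only paths with at most $j$ steps in such phases contribute to the coefficient of $q^{-j}$ in $F(s-\kappa\mathbf 1)$. Up to a polynomial, that coefficient is therefore a finite sum of terms $p^l\alpha'(pI-S')^{-1}y'$ with entrywise nonnegative $\alpha',S',y'$. The strictly proper part of such a term is $\alpha'S'^{\,l}(pI-S')^{-1}y'$.

As in (A.6), every Taylor coefficient of $e^{\kappa t}f$ in $u$ thus has the form $\alpha''e^{vS''}y''$ with nonnegative entries. For $\kappa u<1$, every partial sum of (2) is $e^{-\kappa v}$ times a function of the same form. Up to an exponential factor, such a function is a nonnegative multiple of a PH density. O'Cinneide's theorem now gives (T2) and the second half of (P2) in the thinner sector.

Returning to the original transversal direction replaces $f_j$ by a positive multiple of $f_j$ plus a combination of derivatives of $f_1,\dots,f_{j-1}$. This preserves the first nonzero $f_j$ up to a positive factor, and it preserves the explicit form of (T2). The other edge is symmetric. ∎

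## Appendix C. Proof of Theorem 1(a)

The linear map taking $\mathbf x_{r_-},\mathbf x_{r_+}$ to $\mathbf x_0,\mathbf x_1$ preserves the six conditions, and its inverse preserves $MPH^*$. So assume that $r_-=0$ and $r_+=1$. Every statement about the edge $r=0$ has a mirror image for $r=1$, which we use without repeating it. The letter $K$ denotes constants.

The plan is to choose $\kappa$ large and to cut the series (A.4) at a large degree $L$. Sections C.2 to C.5 realize the tail by a Markov chain. Section C.6 realizes the finitely many remaining terms.

### C.1. Realizable series

Consider formal series $\sum_{N\ge0}g_N$ with $g_N\in H_N$. Let $\mathcal K$ be the smallest set of such series that contains the nonnegative constants and the $1/\ell_r$, and is closed under sums, products and the operation $g^*=1/(1-g)$ for $g$ without constant term. Write $g\ll g'$ if $g'+g$ and $g'-g$ both lie in $\mathcal K$. In $H_N$ this holds whenever $|g[Y]|\le g'[Y]$ for all monomials $Y$.

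**Lemma 1.**

*(i) Let $\kappa>0$ and let $\mu'$ be a finite measure. If $e^{\kappa t}\mu'$ corresponds through (A.1) to an element of $\mathcal K$ without constant term, then $\mu'$ is a nonnegative multiple of an $MPH^*$ law.*

*(ii) Deleting all ray monomials from an element of $\mathcal K$ leaves an element of $\mathcal K$.*

*(iii) The relation $\ll$ is transitive and is preserved by sums, products and $*$.*

*Proof.* By parallel, series and feedback connection, every element of $\mathcal K$ is a constant plus $\alpha(\Delta(Rs)-S_+)^{-1}y$ with $\alpha,S_+,y\ge0$.

For (i), delete the phases that lie on no path of positive weight. Since $\mu'$ is finite, the vector $h=\sum_l\kappa^{-l-1}S_+^ly$ is finite and positive. Then $\Delta(h)^{-1}(S_+-\kappa I)\Delta(h)$ is a transient subgenerator with exit vector $\Delta(h)^{-1}y$. With the initial vector $\alpha\Delta(h)$ it represents $\mu'$.

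For (ii), ray monomials come exactly from the paths that use a single direction. Enlarge the phases to record the first direction and whether a second one has been used, and allow exit only in the latter case.

For (iii), transitivity and sums are clear. For products, use
$$
2(g_1'g_2'\pm g_1g_2)=(g_1'+g_1)(g_2'\pm g_2)+(g_1'-g_1)(g_2'\mp g_2).
$$
For $*$, put $g_\pm=(g'\pm g)/2$. Then $(g'^*+g^*)/2=(g_++g_-^2g_+^*)^*$, and $(g'^*-g^*)/2$ is this element times $g_-g_+^*$. ∎

We shall also use Soittola's theorem (Soittola, 1976; see Berstel and Reutenauer, 2008). It states that a rational power series in one variable, with nonnegative real coefficients and a unique pole of least modulus, can be built from the variable and nonnegative constants by sums, products and $*$.

### C.2. The curve of real poles

**Lemma 2.** *For every real $\theta$, the residue of $F(z,z+\theta)$ at $\lambda(\theta)$ is positive, and $\lambda''(\theta)>0$.*

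*Proof.* Write $\mu=dt\,\mu_t(dx_2)$. The function $\hat\mu_t(\theta)=\int e^{-\theta x_2}\mu_t(dx_2)$ has Laplace transform $F(z,z+\theta)$ in $t$. By (D1), $e^{-t\lambda(\theta)}\hat\mu_t(\theta)$ converges to the residue, uniformly in a complex neighbourhood of each real $\theta$. The residue is nonzero, hence positive.

The variance of $x_2$ under the normalized measure $e^{-\theta x_2}\mu_t(dx_2)$ is therefore $t\lambda''(\theta)+O(1)$. If $\lambda''(\theta)\le0$, it is bounded. Then $|\hat\mu_t(\theta+\mathrm i\omega)/\hat\mu_t(\theta)|\ge1/2$ for small $\omega$ and all large $t$. But (D1) makes this ratio tend to zero when $\omega\ne0$. ∎

Let $\Gamma_0=\{(\lambda(\theta),\lambda(\theta)+\theta):\theta\in\mathbb R\}$. By Lemma 2, $0<-\lambda'<1$. Along $\Gamma_0$, the first coordinate decreases strictly from $\infty$ to $c_-$ and the second increases strictly from $c_+$ to $\infty$.

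Take the variables of the first sector and put $w=1/q$. By (A.3) and (D2), near $(p,w)=(c_-,0)$,
$$
F=\frac{h(w)}{p-c_--G(w)}+\text{a holomorphic function}, \tag{C.1}
$$
where $h$ and $G$ are real analytic and $G(0)=0$. By Lemma 2, both are positive for small $w>0$. In particular, $G=G_mw^m+\cdots$ with $m\ge1$ and $G_m>0$. Define
$$
k=\begin{cases}\operatorname{ord}h,&h(0)=0,\\ \min\{m,\operatorname{ord}(h-h(0))\},&h(0)>0.\end{cases}
$$
Each edge has its own $m$ and $k$.

By (A.6), the part of $f_j$ with exponent $c_-$ is $e^{c_-v}[w^j]\,h(w)e^{vG(w)}$. So $f_k$ is the first $f_j$ that contains this exponent. If $h(0)=0$ or $k<m$, this part of $f_k$ is $h_ke^{c_-v}$, and (T2) gives $h_k>0$.

The next lemma converts dominance of real parts into dominance of moduli, uniformly along the unbounded curve $\Gamma_0$.

**Lemma 3.** *The following holds for all large $\kappa$. If $\sigma\in\Gamma_0$, $Q(s)=0$, and $|\ell_r(s)+\kappa|\ge\ell_r(\sigma)+\kappa$ for all characteristic $r$, then $s=\sigma$.*

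*Proof.* Suppose that there are counterexamples $(s,\sigma)$ with $\kappa\to\infty$, and pass to subsequences freely. The hypothesis gives $|\ell_r(s)|\ge\ell_r(\sigma)$. It also gives $\operatorname{Re}\lim\ell_r(s)\ge\lim\ell_r(\sigma)$ when both limits are finite. If $s\to\infty$, then $\ell_{r_j}(s)\to c_j$ for some $j$.

*Case 1: $\sigma$ converges to $\sigma^0\in\Gamma_0$.* Every asymptote, principal or not, has $\operatorname{Re}c_j<\ell_{r_j}(\sigma^0)$. So $s$ converges to a zero $s^0$ of $Q$, with $\operatorname{Re}s^0\ge\sigma^0$ coordinatewise. By the monotonicity of $\Gamma_0$ and (D1), $s^0=\sigma^0$.

Thus $s$ is the point of the complexified branch with parameter $\theta+\delta$, where $\theta$ is the parameter of $\sigma$ and $0\ne\delta\to0$. Squaring the hypothesis for $r=0,1$ gives $\operatorname{Re}(s_i-\sigma_i)\ge-o(|\delta|^2)$. Now put $r=-\lambda'(\theta)$. Then
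$$
s_1-\sigma_1=-r\delta+\tfrac12\lambda''\delta^2+O(\delta^3),\qquad s_2-\sigma_2=(1-r)\delta+\tfrac12\lambda''\delta^2+O(\delta^3).
$$
Hence $\operatorname{Re}\delta=O(|\delta|^2)$. The real part of $(1-r)(s_1-\sigma_1)+r(s_2-\sigma_2)$ is then $-(\lambda''/2+o(1))|\delta|^2$, a contradiction.

*Case 2: $\sigma\to\infty$*, say with $\theta\to+\infty$. Then $\ell_r(s)\to\infty$ for every characteristic $r>0$. So $s$ follows an asymptote with $r_j=0$ and $\operatorname{Re}c_j\ge c_-$, which is the principal one by (D2). Both points therefore lie on the branch $p=c_-+G(1/q)$.

Fix $\kappa_1$ and put $\tilde w=1/(q+\kappa_1)$. For $\kappa\ge\kappa_1$, the hypothesis gives $|\tilde w(s)|\le\tilde w(\sigma)$, and $\tilde w(\sigma)\to0$. Write
$$
G=G_m\tilde w^m\exp\Big(\sum_{l\ge1}\gamma_l\tilde w^l\Big).
$$
The $\gamma_l$ are real, and $\gamma_1=m\kappa_1+\text{const}$ is positive for a suitable $\kappa_1$. Since $1-\cos l\varphi\le l^2(1-\cos\varphi)$, the maximum of $|G|$ on a small disc $|\tilde w|\le\tilde w(\sigma)$ is attained only at $\tilde w(\sigma)$. As $s\ne\sigma$, we get $|p(s)+\kappa|<p(\sigma)+\kappa$, a contradiction. ∎

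From now on $\kappa>0$ is fixed, large enough for Lemma 3 and for finitely many further requirements below. In particular, $\Gamma=\Gamma_0+\kappa\mathbf 1$ lies in the open quadrant and is bounded away from the axes. By (D2), we may also assume that
$$
|\kappa+c_j|<\inf_\Gamma\ell_{r_j}\quad\text{for every nonprincipal asymptote}. \tag{C.2}
$$
For the principal asymptotes there is equality.

### C.3. The dominant characteristic root

Let $\beta_1(s),\dots,\beta_n(s)$ be the roots in $\zeta$ of $Q(\zeta s-\kappa\mathbf 1)/Q_n(s)$. This polynomial is monic, and its coefficient of $\zeta^{n-i}$ lies in $H_i$. By (A.4), $F_N(s)$ is the sum of the residues of $\zeta^{N-1}F(\zeta s-\kappa\mathbf 1)$. So $(F_N)$ satisfies a linear recurrence with characteristic roots $\beta_i$. Let $e_i^{(N)}\in H_{iN}$ be the $i$-th elementary symmetric function of $\beta_1^N,\dots,\beta_n^N$.

Fix a sector and put $\xi=p/q$. For $g\in H_N$, let $\hat g(\xi)$ be the value of $g$ at $(p,q)=(1,1/\xi)$. Along $\Gamma$, $\xi$ has a negative derivative in $\theta$ and ranges over an open interval $J$. Write $p=b(\xi)$ on $\Gamma$.

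Each characteristic $\ell_r$ equals $\gamma p+(1-\gamma)q$ with $\gamma\notin(0,1)$. Hence, on a circle $|\xi|=\xi_0\in J$, its modulus at $(1,1/\xi)$ is at least its positive value at $(1,1/\xi_0)$. This has two consequences.

First, on these circles the monomials to the right of the sector expand in powers $\xi^j$ with $j\ge N$, and those to the left in powers with $j\le0$. Therefore
$$
g[p^{-(N-j)}q^{-j}]=\frac1{2\pi\mathrm i}\oint_{|\xi|=\xi_0}\hat g(\xi)\,\xi^{-j-1}d\xi\qquad(0<j<N). \tag{C.3}
$$

Second, by Lemma 3, all characteristic roots at $(1,1/\xi)$ have modulus less than $b(|\xi|)$, except for the root $b(\xi)$ when $\xi\in J$. That root is simple, because $z-\lambda(\theta)$ has a positive derivative in every direction of the open quadrant. Its contribution to $\hat F_N$ is $A(\xi)b(\xi)^N$, where $A>0$ on $J$ by Lemma 2.

In the first sector, every $\hat g$ is analytic at $\xi=0$. By (A.3), the roots there are $0$ and the $\kappa+c_j$ with $r_j=0$. By (C.2), $b(0)=\kappa+c_-$ is simple and strictly dominant. So $b$ and $A$ extend analytically to $0$.

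**Mean and variance.** Put $M=\xi b'/b$, and let $r=-\lambda'(\theta)$. Along $\Gamma$ we have $dp/d\theta=r'-r$ and $dq/d\theta=r''-r$. Hence
$$
M=\frac{(r-r')/p}{(r-r')/p+(r''-r)/q},
$$
where the denominator is positive. So $M\in[0,1]$ exactly when $r\in[r',r'']$. Differentiating again shows that $M'$ has the sign of
$$
\lambda''\,(r''-r')-(r-r')(r''-r)\Big(\frac{r-r'}p+\frac{r''-r}q\Big).
$$
For every $\kappa$ allowed in Lemma 3 this is nonnegative, because $|b(\xi)|\le b(|\xi|)$ near $J$. For fixed $\theta$, it is strictly increasing in $\kappa$ if $r'<r<r''$, and positive if $r\in\{r',r''\}$. After increasing $\kappa$, we have $M'>0$ at every point of $J$ where $0\le M\le1$.

By symmetry, it suffices to estimate coefficients with $j\le N/2$. Let $X=\{\xi\in J:0\le M(\xi)\le1/2\}$, with the point $0$ added in the first sector. This set is compact, since $M$ tends to $0$ at the edge of the first sector and, symmetrically, to $1$ at the edge of the last.

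By compactness there are a complex neighbourhood $U$ of $X$ and $\eta<1$ with the following property. For $|\xi|\in X$, every characteristic root, except $b(\xi)$ when $\xi\in U$, has modulus at most $\eta\,b(|\xi|)$. After increasing $\eta$ slightly, the residue formula gives, uniformly for $|\xi|\in X$,
$$
\hat F_N=1_U\,A\,b^N+O\big(\eta^Nb(|\xi|)^N\big),\qquad \hat e_1^{(N)}=1_U\,b^N+O\big(\eta^Nb(|\xi|)^N\big). \tag{C.4}
$$

**Expansions at the edge.** Put $\epsilon=1/\kappa$. In the first sector, (C.1) gives
$$
b=\kappa+c_-+G(w),\qquad A=\frac{h(w)}{b\,(1+G'(w)w^2/\xi)},\qquad w=\frac{\epsilon\xi}{1-\xi+\epsilon c_-+\epsilon G(w)} .
$$
Thus $w=\epsilon\xi(1-\xi)^{-1}(1+O(\epsilon))$, with an error term that is analytic on a fixed disc around $\xi=0$.

Let $\psi=\log(b/b(0))$, and let $k_0\in\{0,k\}$ be the order of $A$ at $0$. The series $\psi$ starts in degree $m$ and equals $G_m\epsilon^{m+1}\xi^m(1-\xi)^{-m}(1+O(\epsilon))$. Likewise, $A-A(0)=O(\xi^k)$. If $h(0)=0$ or $k<m$, it equals $h_k\epsilon^{k+1}\xi^k(1-\xi)^{-k}(1+O(\epsilon))$. So, for large $\kappa$, the Taylor coefficients satisfy
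$$
\begin{aligned}
&\psi_l>0\ \ (m\le l<2m),\qquad A_{k_0}>0,\\
&A_l=0\ \ (k_0<l<k),\qquad A_l>0\ \ (k\le l<k_0+m).
\end{aligned}\tag{C.5}
$$

### C.4. Size of the coefficients

Give each monomial the weight $\operatorname{wt}(Y)=\inf_\Gamma 1/Y$. On $H_N$ put
$$
\|g\|=\max_Y\frac{|g[Y]|}{\operatorname{wt}(Y)},\qquad \Omega_N=\sum_Y\operatorname{wt}(Y)\,Y .
$$
On $\Gamma$ we have $\Omega_N\le KN$. An element with nonnegative coefficients has norm at most its supremum on $\Gamma$. Applying this to $\Omega_N\Omega_{N'}$ gives
$$
\|gg'\|\le KNN'\,\|g\|\,\|g'\|\qquad(g\in H_N,\ g'\in H_{N'}). \tag{C.6}
$$

In a sector,
$$
\log\operatorname{wt}(p^{-(N-j)}q^{-j})=N\varphi(j/N),\qquad \varphi(x)=\inf_\Gamma\{(1-x)\log p+x\log q\}.
$$
The function $\varphi$ is finite, concave and upper semicontinuous on $[0,1]$, hence continuous. For $1\le j\le N/2$, the weight is the minimum of $b(\xi)^N\xi^{-j}$. It is attained at a point $\xi_0\in X$ with $M(\xi_0)=j/N$, which we call the saddle point.

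A family of elements of degree $N\to\infty$ is *negligible* if its norm decays exponentially. It is *full* on a set of monomials if $g[Y]\ge e^{-o(N)}\operatorname{wt}(Y)$ uniformly over that set.

Let $I^m$ be spanned by the sector monomials, excluding those with $j<m$ in the first sector and their mirror images at the other edge. Define $I^k$ likewise. In large degrees, $g\in I^m$ if and only if its ray coefficients vanish and $\hat g=O(\xi^m)$ at each edge. Hence $I^m$ and $I^k$ are stable under multiplication by elements of any $H_N$.

**Lemma 4.**

*(i) The norms of $F_N$ and $e_1^{(N)}$ are bounded, and $e_i^{(N)}$ is negligible for $i\ge2$.*

*(ii) $F_N$ is full on $I^k$, and $e_1^{(N)}$ is full on $I^m$.*

*Proof.* For (i), sector coefficients are bounded by (C.3) on the circle through the saddle point. On that circle at most one root exceeds $\eta\,b(|\xi|)$ in modulus, and none exceeds $b(|\xi|)$. For ray coefficients, the roots specialize to zeros and to the $\kappa+c_j$ with $r_j=r$, so (C.2) applies.

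We prove (ii) for $F_N$. The proof for $e_1^{(N)}$ is the same, with $A=1$, $k_0=0$ and $k=m$. Fix a small $\delta>0$.

Suppose first that the sector is not the first one, or that $j\ge\delta N$. Then the saddle point stays in a compact subset of $X\cap J$. There $A>0$, $M'>0$, and $|b(\xi)|<b(\xi_0)$ at the other points of the circle in $U$. By (C.3), (C.4) and Laplace's method, the ratio of the coefficient to its weight is uniformly asymptotic to
$$
A(\xi_0)\,\{2\pi N\xi_0M'(\xi_0)\}^{-1/2}.
$$

Now take the first sector and $k\le j\le\delta N$. The disc bounded by the saddle circle lies in $U$, so the coefficient equals $b(0)^N[\xi^j]Ae^{N\psi}+O(\eta^N\operatorname{wt})$. The numbers $a_j=[\xi^j]e^{N\psi}$, taken as zero for $j<0$, satisfy the compound Poisson recursion
$$
ja_j=N\sum_{l\ge m}l\psi_la_{j-l}.
$$

Let $2\gamma=\min_{m\le l<2m}l\psi_l$, which is positive by (C.5). Choose $T>1$ so large that $\sum_{i\ge1}(l+im)|\psi_{l+im}|T^{-i}\le\gamma$ for $m\le l<2m$, and let $\delta\le\gamma/T$. We claim that
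$$
a_j\ge\frac{\gamma N}j\sum_{m\le l<2m}a_{j-l}\ge0\qquad(1\le j\le\delta N). \tag{C.7}
$$
Indeed, if this holds below $j$, then $0\le a_{j-l-im}\le T^{-i}a_{j-l}$. Grouping the terms of the recursion by their index modulo $m$ gives (C.7) at $j$.

An integer $l\ge m$ is a sum of $\lfloor l/m\rfloor$ integers in $[m,2m)$. So (C.7) yields
$$
a_{j-l}\le T^{-\lfloor l/m\rfloor}a_j\quad(l\ge m),\qquad a_j\ge(\gamma N/j)^{\lfloor j/m\rfloor}\quad(j\ge m).
$$
If $T$ was chosen large enough, the first inequality and (C.5) give
$$
[\xi^j]Ae^{N\psi}\ge\tfrac12\sum_{k_0\le l<k_0+m}A_la_{j-l}.
$$
Keep the term $l=k_0$ if $j\ge k_0+m$, and the term $l=j$ otherwise. In both cases it is at least $N^{-K}(\gamma N/j)^{j/m}$.

On the other hand, evaluating $b^N\xi^{-j}$ at $\xi=(j/N)^{1/m}$ gives $\operatorname{wt}\le b(0)^Ne^{Kj}(N/j)^{j/m}$. The ratio of the coefficient to its weight is thus at least $N^{-K}e^{-K\delta N}-O(\eta^N)$, with $K$ independent of $\delta$. Since $\delta$ can be arbitrarily small, (ii) follows. ∎

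**Lemma 5.** *Let $L\to\infty$ and $L\le N\le KL$, and let $I$ be $I^m$ or $I^k$. Suppose that $g\in H_N$ and $g'\in H_L$ have nonnegative coefficients, that $g$ is full on $I$, and that $g'$ is full on $I^m$ and on $\ell_0^{-L},\ell_1^{-L}$. Then $gg'$ is full on $I$. Also, each fixed power of $\Omega_L$ is full on all monomials.*

*Proof.* Consider a monomial $p^{-(N+L-j)}q^{-j}$ of $I$ with $j\le(N+L)/2$.

If $j$ exceeds a suitable constant, split it in the proportion $N:L$, up to rounding. This factors the monomial into one of $I$ and one of $I^m$.

If $j$ is bounded and the sector is the first one, use the factors $p^{-(N-j)}q^{-j}$ and $p^{-L}$.

If $j$ is bounded in another sector, let $\tilde p$ be the linear form of the preceding characteristic direction. Use the factors $p^{-(N-j)}q^{-j}$ and $\tilde p^{-1}p^{-(L-1)}$. By (A.2), their product contains the required monomial with a coefficient bounded away from zero.

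In each case, uniform continuity of the functions $\varphi$ shows that the product of the two weights is the required weight up to a factor $e^{o(L)}$. For powers of $\Omega_L$, split $j$ evenly. ∎

### C.5. Realization of the tail

**Lemma 6.** *For all large $L$, the series obtained from $\sum_{N\ge L}F_N$ by deleting the ray monomials belongs to $\mathcal K$.*

*Proof. Step 1: removing subdominant boundary terms.* Let $F_N^\circ$ have the same coefficients as $F_N$ on $I^k$, the coefficient $A(0)b(0)^N$ on each edge ray, and zero coefficients elsewhere. By the definition of $k$,
$$
\hat F_N^\circ\equiv Ab^N\pmod{\xi^k}. \tag{C.8}
$$
By (C.2), (C.3) and (C.4), $F_N-F_N^\circ$ is negligible.

For $0<j<k$, (A.5) shows that the deleted coefficient of $p^{-i}q^{-j}$ is $(\kappa+\partial_v)^{i-1}f_j^\kappa(0)$, where
$$
f_j^\kappa=\sum_{l=1}^j\binom{j-1}{l-1}\kappa^{j-l}f_l .
$$
This function is zero if $f_1=\dots=f_j=0$. Otherwise, for large $\kappa$, the explicit form of (T2) shows that it has a positive dominant term. Its dominant exponent $c$ then satisfies $\kappa+c>|\kappa+c'|$ for all its other exponents $c'$.

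The deleted coefficients are therefore either all zero, or eventually positive with a unique dominant characteristic root. By Soittola's theorem, their tails belong to $\mathcal K$. In view of Lemma 1(ii), it remains to show that $\sum_{N\ge L}F_N^\circ\in\mathcal K$.

All the removed terms involve only nonprincipal exponents. Hence, for large $N$, $F_N^\circ$ satisfies a recurrence whose roots are the $\beta_i$ together with finitely many functions $(\kappa+c_j)/\ell_{r_j}$ from nonprincipal asymptotes. Add these to the list of the $\beta_i$, with multiplicities and in conjugate pairs, and let $n$ now denote the length of the list. By (C.2) and (C.6), Lemma 4 remains valid. Write $e_i=e_i^{(L)}$ and $e_0=1$.

*Step 2: an approximate factorization.* Let $E\in H_L$ have the same coefficients as $e_1$ on $I^m$, the coefficient $b(0)^L$ on each edge ray, and zero coefficients elsewhere. Then $E-e_1$ is negligible and $\hat E\equiv b^L\pmod{\xi^m}$. By Lemma 4, $E$ satisfies the hypothesis on $g'$ in Lemma 5. Put
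$$
W_i=\sum_{l=0}^i(-1)^le_lE^{i-l},\qquad W=1+W_1+\dots+W_{n-1},\qquad Z=W_n=\prod_{i=1}^n(E-\beta_i^L).
$$
Then
$$
D:=\prod_{i=1}^n(1-\beta_i^L)=(1-E)W+Z .
$$
By Lemma 4(i) and (C.6), $W_1,\dots,W_n$ are negligible.

Moreover, $Z\in I^m$. At an edge, $\hat Z$ is $\hat E-b^L$ times an analytic function. On an interior ray, both $E$ and at least one of the original roots specialize to zero.

For $L\le N<2L$, let $\Sigma_N=\sum_{l\ge0}F^\circ_{N+lL}$. The terms of this series satisfy the recurrence with roots $\beta_i^L$. Hence
$$
D\,\Sigma_N=F_N^\circ W+\sum_{i=1}^{n-1}V_i,\qquad V_i=\sum_{l=0}^i(-1)^le_l\big(F^\circ_{N+(i-l)L}-F_N^\circ E^{i-l}\big).
$$
The differences in parentheses lie in $I^k$. This follows from (C.8), because either $A\equiv0\pmod{\xi^k}$ or $k\le m$. They are negligible by (C.3), (C.4) and (C.6). So each $V_i$ lies in $I^k$ and is negligible, uniformly in $N$.

*Step 3: majorants.* Let $\tau=e^{-\varepsilon L}$, with $\varepsilon>0$ so small that all $W_i$ and $V_i$ have norm $O(\tau^{n+2})$. Put $B=\tau\Omega_L$. Let $C$ be the part of $B$ in $I^m$, and let $F'$ be half of the part of $F_N^\circ$ in $I^k$.

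For large $L$, the elements
$$
E-C,\qquad F_N^\circ-F',\qquad C(E-2B),\qquad F'(E-2B) \tag{C.9}
$$
have nonnegative coefficients. For the first two this follows from Lemma 4. For the third, $CE/\tau$ is full on $I^m$ by Lemma 5, whereas $CB/\tau$ lies in $I^m$ and has norm $O(L^2\tau)$. The fourth is treated in the same way in $I^k$.

By Lemma 5, $B^i/\tau^i$ is full on all monomials, $CB^{n-1}/\tau^n$ is full on $I^m$, and $F'B^i/\tau^i$ is full on $I^k$. Hence, for large $L$,
$$
W_i\ll(B/4)^i,\qquad Z\ll\frac{CB^{n-1}}{2n},\qquad V_i\ll\frac{F'B^i}{2n}. \tag{C.10}
$$
Lemma 1(iii) now gives
$$
W^{-1}\ll\big((B/4)(B/4)^*\big)^*=\frac{1-B/4}{1-B/2}\ll(B/2)^*.
$$
Since $(B/2)^*B^*=2B^*-(B/2)^*$ and $C\ll B$, it follows that
$$
W^{-1}\ll B^*,\qquad W^{-1}B^*\ll2B^*,\qquad 1+CB^*\ll B^* . \tag{C.11}
$$

*Step 4: two exact identities.* Put $\Theta=D/W=1-E+Z/W$, and note that $(1-E)B^*=1-(E-B)B^*$. Then $\Theta\,(1+CB^*)=1-\Lambda$, where
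$$
\Lambda=(E-C)+C(E-2B)B^*+\Big\{CBB^*-\frac ZW(1+CB^*)\Big\}.
$$
We have $B^iB^*\ll BB^*$ for $i\ge1$, and $n\ge2$. So the term in braces lies in $\mathcal K$ by (C.10) and (C.11). With (C.9), this gives $\Lambda\in\mathcal K$. Therefore
$$
\Theta^{-1}=(1+CB^*)\Lambda^*\in\mathcal K .
$$

Similarly,
$$
\Theta\,(\Sigma_N-F'B^*)=(F_N^\circ-F')+F'(E-2B)B^*+\Big\{F'BB^*+\sum_{i=1}^{n-1}\frac{V_i}W-F'B^*\frac ZW\Big\}.
$$
By (C.10) and (C.11), the terms after $F'BB^*$ in the braces are together $\ll\frac{n+1}{2n}F'BB^*$. So the right side lies in $\mathcal K$. Multiplying by $\Theta^{-1}$ and adding $F'B^*$ gives $\Sigma_N\in\mathcal K$. Summing over $L\le N<2L$ completes the proof. ∎

### C.6. Realization of the initial terms

Remove from $\mu$ its restrictions to the rays and the measure corresponding to the series in Lemma 6. In each sector, what remains has density $e^{-\kappa t}\Pi$, where $\Pi$ is the Taylor polynomial of degree $L-3$ of $\Phi=e^{\kappa t}f$.

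Call a polynomial *admissible* if it has the form $u^dv^{d'}\tilde\Pi(u,v)$, where:

1. every monomial $u^iv^j$ with a negative coefficient is divisible by one with a positive coefficient;
2. all the coefficients of $\tilde\Pi$ in its top degree are positive;
3. $\tilde\Pi>0$ on the closed quadrant, except possibly at the origin.

A subsector is given coordinates $(u,v)$ in the same way as a sector.

**Lemma 7.** *For all large $L$, each sector splits into finitely many subsectors in whose coordinates $\Pi$ is admissible.*

*Proof.* Write $\Phi=u^dv^{d'}\tilde\Phi$ with $d,d'$ maximal. By (P2), $\tilde\Phi>0$ on the closed sector away from the origin. By Lemma 4 and Step 1 of Lemma 6, all Taylor coefficients of $\tilde\Phi$ of large degree are positive. This gives property 2. Properties 2 and 3 pass to subsectors, because the change of coordinates has nonnegative entries and a positive diagonal.

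For property 1, note that $\Phi$ inherits (T1) from $f$, since $e^{\kappa t}$ has positive Taylor coefficients. Let $\Pi_l$ be the homogeneous part of $\Pi$ of degree $l$. Fix a direction $r$ in the closed sector and a side of $r$ that points into the sector. Let $o_l$ be the order of vanishing of $\rho\mapsto\Pi_l(\mathbf x_\rho)$ at $r$. Call $l$ a *record* if $o_l$ is finite and smaller than all earlier orders.

In the subsector spanned by $r$ and $r\pm\delta$, with $u=0$ on the ray $r$,
$$
\Pi_l=\sum_{j=o_l}^l\gamma_{lj}(\delta u)^j(u+v)^{l-j},
$$
where the $\gamma_{lj}$ do not depend on $\delta$. If $l$ is a record, $\Pi_l$ dominates the earlier parts near that ray, so (T1) gives $\gamma_{l,o_l}>0$. For small $\delta$, all the coefficients of $u^iv^{l-i}$ with $i\ge o_l$ are then positive, and the others vanish.

If $l$ is not a record, each monomial of $\Pi_l$ has $u$-degree at least $o_{l'}$ for some record $l'<l$. It is thus divisible by a monomial of $\Pi_{l'}$ with a positive coefficient.

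So property 1 holds on all sufficiently thin subsectors adjacent to $r$. By compactness (Cousin's lemma), finitely many such subsectors partition the sector.

It remains to obtain property 3. Fix a large $L_0$, and take $L=L_0$ first. By property 2, $\tilde\Pi$ is positive far from the origin. By property 1, near the origin of each subsector it is at least half of the sum of its positive terms. These include pure powers of both coordinates, so $\tilde\Pi>0$ in a punctured neighbourhood of the origin.

Increasing $L$ only adds nonnegative terms. On the remaining compact set, $\tilde\Pi$ converges uniformly to $\tilde\Phi>0$. Hence property 3 holds for large $L$, and we take the subdivision belonging to that $L$. ∎

**Lemma 8.** *If $\Pi$ is admissible on a subsector, then $e^{-\kappa t}\Pi\,du\,dv$ on that subsector is a multiple of an $MPH^*$ law.*

*Proof.* For $\kappa'>0$,
$$
e^{\kappa'(u+v)}\Pi=\sum_{i,j\ge0}\pi(i,j)\frac{(\kappa'u)^i(\kappa'v)^j}{i!\,j!}.
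$$
Here $\pi$ is obtained from $\Pi$ by replacing $u^lv^{l'}$ with $(i)_l(j)_{l'}/\kappa'^{\,l+l'}$, where $(i)_l$ is the falling factorial.

For $l\ge l_0$ and integer $i\ge0$, we have $0\le(i)_l\le(i)_{l_0}\,i^{l-l_0}$. So property 1 gives a $\delta>0$, independent of $\kappa'$, such that $\pi(i,j)\ge0$ whenever $i+j\le\delta\kappa'$.

Also,
$$
\pi(i,j)=\kappa'^{-d-d'}(i)_d(j)_{d'}\,\tilde\Pi_{\kappa'}(i/\kappa',j/\kappa'),
$$
where $\tilde\Pi_{\kappa'}$ has the same degree as $\tilde\Pi$ and converges to it coefficientwise as $\kappa'\to\infty$. By properties 2 and 3, $\tilde\Pi/(u+v)^{\deg\tilde\Pi}$ is bounded below by a positive constant on $u+v\ge\delta$. Hence $\pi\ge0$ on all of $\mathbb N^2$ for large $\kappa'$.

The top-degree coefficients of $\pi$ are nonnegative. By property 2, every monomial of $\pi$ divides a top-degree monomial with a positive coefficient. So every iterated forward difference of $\pi$ is either identically zero or positive at $(i_0,i_0)$ for large $i_0$.

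Newton's formula then writes $\pi(i_0+i,i_0+j)$ as a nonnegative combination of the products $\binom il\binom j{l'}$. On each of the finitely many remaining rows and columns, $\pi$ is a nonnegative polynomial sequence in one variable, and the same argument applies beyond finitely many terms.

Since $\sum_i\binom il x^i=x^l(x^*)^{l+1}$, the series
$$
\frac1{pq}\sum_{i,j\ge0}\pi(i,j)(\kappa'/q)^i(\kappa'/p)^j
$$
belongs to the class $\mathcal K$ for the two directions of the subsector. Lemma 1(i), with $\kappa+\kappa'$ in place of $\kappa$, completes the proof. ∎

The law $\mu$ is now a finite sum of multiples of $MPH^*$ laws: its restrictions to the rays by (P1), the tail by Lemmas 6 and 1(i), and the initial terms by Lemmas 7 and 8. The class $MPH^*$ is closed under finite mixtures, so Theorem 1(a) is proved. ∎

## References

Bergweiler, W. and Eremenko, A. (2015). Distribution of zeros of polynomials with positive coefficients. *Ann. Acad. Sci. Fenn. Math.*, 40, 375–383.

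Berstel, J. and Reutenauer, C. (2008). Another proof of Soittola's theorem. *Theoret. Comput. Sci.*, 393, 196–203.

Bladt, M. and Nielsen, B. F. (2010). Multivariate matrix-exponential distributions. *Stoch. Models*, 26, 1–26.

Bladt, M. and Nielsen, B. F. (2017). *Matrix-Exponential Distributions in Applied Probability*. Springer.

Breuer, L. (2014). A semi-explicit density function for Kulkarni's bivariate phase-type distribution. arXiv:1407.7110.

De Angelis, V. (1994). Polynomial beta functions. *Ergodic Theory Dynam. Systems*, 14, 453–474.

De Angelis, V. (2003). Asymptotic expansions and positivity of coefficients for large powers of analytic functions. *Int. J. Math. Math. Sci.*, no. 16, 1003–1025.

Handelman, D. (1986). Deciding eventual positivity of polynomials. *Ergodic Theory Dynam. Systems*, 6, 57–79.

Horváth, I. and Telek, M. (2015). A constructive proof of the phase-type characterization theorem. *Stoch. Models*, 31, 316–350.

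Hunter, J. J. (1974). Renewal theory in two dimensions: basic results. *Adv. Appl. Probab.*, 6, 376–391.

Karhumäki, J. (1977). Remarks on commutative N-rational series. *Theoret. Comput. Sci.*, 5, 211–217.

Kulkarni, V. G. (1989). A new class of multivariate phase type distributions. *Oper. Res.*, 37, 151–158.

Lax, A. (1956). On Cauchy's problem for partial differential equations with multiple characteristics. *Comm. Pure Appl. Math.*, 9, 135–169.

Maier, R. S. (1991). The algebraic construction of phase-type distributions. *Stoch. Models*, 7, 573–602.

Michelen, M. and Sahasrabudhe, J. (2020). A characterization of polynomials whose high powers have non-negative coefficients. *Discrete Analysis*. arXiv:1910.06890.

O'Cinneide, C. A. (1990). Characterization of phase-type distributions. *Stoch. Models*, 6, 1–57.

Peralta, O. (2026a). Equivalence and separation for multivariate matrix-exponential and phase-type distribution classes. arXiv:2605.15395.

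Peralta, O. (2026b). A Markov reward proof of the phase-type characterization theorem. arXiv:2612.46869.

Pólya, G. (1928). Über positive Darstellung von Polynomen. *Vierteljschr. Naturforsch. Ges. Zürich*, 73, 141–145.

Schinzel, A. (2000). *Polynomials with Special Regard to Reducibility*. Cambridge University Press.

Singpurwalla, N. D. and Wilson, S. P. (1998). Failure models indexed by two scales. *Adv. Appl. Probab.*, 30, 1058–1072.

Soittola, M. (1976). Positive rational sequences. *Theoret. Comput. Sci.*, 2, 317–322.

Yera, Y. G., Lillo, R. E., Nielsen, B. F., Ramírez-Cobo, P. and Ruggeri, F. (2024). A bivariate two-state Markov modulated Poisson process for failure modelling. arXiv:2401.15225.
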